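\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}

\begin{document}

\title{Worst-Case Loss of Memory in a Repairable System\\ with Finite Maximum Repair Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a repairable system with a good, a degraded and a failed state, in which every repair ends within a time $L$. We ask how slowly the system can forget its initial state when only $L$, the degradation rate $\lambda_1$ and the failure rate $\lambda_2$ are known. We determine the exact worst-case exponential rate 1) over all time-independent repair rates; 2) over all time-dependent repair rates that are bathtub-shaped in the elapsed repair time; and 3) over all time-dependent repair rates, provided that $\lambda_2L\geq 11$. As $\lambda_2L\to\infty$, the first rate is asymptotic to $2\pi^2/(\lambda_2^2L^3)$, while the other two coincide and are asymptotic to $(2/L)e^{-\lambda_2L/2}$. Thus the timing of repairs can turn a polynomially long memory into an exponentially long one. The time-dependent worst case is approached by periodic batch repair. We prove this by averaging the successive oscillations of the adjoint equation with the Pr\'ekopa--Leindler inequality.
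\end{abstract}

\section{Introduction}

The steady-state availability of a repairable system is informative only after the influence of the initial state has died out. Maintenance planning raises the same issue, since a schedule computed for one initial state serves another only if the two trajectories approach each other. Often the one thing guaranteed about the repair process is a deadline. This paper studies what a deadline alone implies for the speed of this convergence.

We use the three-state model of Gupta and Agarwal \cite{GA}, in the form with finite maximum repair time studied by Adu and Hu \cite{AH}:
\begin{equation}\label{system}
\left\{\begin{aligned}
&\dot p_0(t)=-(\lambda_1+\lambda_2)p_0(t)+\sum_{i=1}^2\int_0^L\mu_i(x,t)p_i(x,t)\,dx,\\
&\partial_tp_1+\partial_xp_1=-(\mu_1(x,t)+\lambda_2)p_1,\\
&\partial_tp_2+\partial_xp_2=-\mu_2(x,t)p_2,
\end{aligned}\right.
\end{equation}
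with boundary conditions
\begin{equation}\label{BC}
p_1(0,t)=\lambda_1p_0(t),\qquad p_2(0,t)=\lambda_2p_0(t)+\lambda_2\int_0^Lp_1(x,t)\,dx,
\end{equation}
and initial datum $\vec p(0)=\vec\phi=(\phi_0,\phi_1,\phi_2)^T$ in $X=\R\times L^1(0,L)\times L^1(0,L)$. Our conventions are the following.
\begin{enumerate}
\item[1)] $p_0$ is the probability of the good state, and $p_1,p_2$ are the densities of the degraded and the failed states with respect to the elapsed repair time $x$. The rates $\lambda_1,\lambda_2>0$ are constant, and $0<L<\infty$.
\item[2)] A repair rate is a Borel function $\mu\colon[0,L)\times\R\to[0,\infty)$. It is \emph{admissible} if, for every $s\in\R$,
\begin{equation}\label{adm}
\int_0^l\mu(x,s+x)\,dx<\infty\quad(0<l<L),\qquad \int_0^L\mu(x,s+x)\,dx=\infty .
\end{equation}
All repair rates below are admissible. Solutions are understood along characteristics. By \eqref{adm}, the total mass $p_0+\int p_1+\int p_2$ is conserved.
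\item[3)] A repair rate is \emph{bathtub-shaped} if every set $\{x:\mu(x,t)\leq\xi\}$ is an interval, possibly empty. This includes all rates that are increasing or convex in $x$, and it does not restrict the dependence on $t$.
\item[4)] For $\vec\mu=(\mu_1,\mu_2)$, the \emph{forgetting rate} $\omega(\vec\mu)$ is the supremum of all $a$ such that $\|\vec p(t)-\vec p^{\,*}(t)\|_X=O(e^{-at})$ for any two nonnegative solutions of mass one. Equivalently, every solution of mass zero is $O(e^{-at})$.
\end{enumerate}

Adu and Hu \cite{AH} show by eventual compactness that $\omega(\vec\mu)>0$ for time-independent rates, and they then take time-dependent rates as controls. Compactness gives no value for $\omega$ and no uniformity in $\vec\mu$. Explicit rates for renewal equations, including non-autonomous ones, have been derived from Doeblin conditions \cite{Gab,BCG}; see also \cite{Cor} for periodic environments. In our model the natural coupling argument of this type gives a rate of order $\lambda_2e^{-\lambda_2L}$ for large $\lambda_2L$ (Remark \ref{rem_gap}). The adjoint problem is a delay equation with time-varying delay, for which convergence to a constant is a classical subject \cite{AtH,PC}. The sharp results for such delays that we know of, due to Myshkis, Lillo, and Stavroulakis and Braverman \cite{My,Li,SB}, concern thresholds of stability and boundedness. We are not aware of an earlier determination of the worst-case rate in either setting.

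Our objective is to compute $\inf\omega(\vec\mu)$ exactly. Over time-independent rates the infimum is $\min\{\sigma(\lambda_2),\lambda_2+\sigma(\lambda_1)\}$, where $\sigma$ is given by a Lambert function. Over time-dependent bathtub-shaped rates it is $\min\{\gamma(\lambda_2),\lambda_2+\gamma(\lambda_1)\}$, where $\gamma$ is the value of an explicit minimization in two real variables. If $\lambda_2L\geq11$, the second formula also holds without the shape condition. The two answers can be far apart: for $\lambda_2L=20$ they are about $0.041/L$ and $0.000091/L$. For rates of arbitrary shape and $\lambda_2L<11$ we obtain only bounds.

In Section \ref{sec_stat} we reduce the system to two scalar Volterra equations and treat time-independent rates. In Section \ref{sec_time} we construct periodic repair actions with slow decay and prove their optimality in the two cases above. Section \ref{sec_concl} concludes, and the Appendix contains elementary estimates for $\gamma$.

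\section{Reduction of the System and Time-Independent Repair Rates}\label{sec_stat}

In this section we split \eqref{system}--\eqref{BC} into a cascade of two scalar equations and find the slowest decay in the autonomous case.

The probability that a repair with rate $\mu_i$, begun at time $s$, is unfinished at time $t\geq s$ is
\[
S_i(t,s)=\exp\Big(-\int_0^{t-s}\mu_i(x,s+x)\,dx\Big)\quad(t-s<L),\qquad S_i(t,s)=0\quad(t-s\geq L).
\]
Let $\vec p$ be a solution of mass zero, and put $w_1=e^{\lambda_2t}p_0$ and $w_2=p_0+\int p_1=-\int p_2$. For $x<t$, integration along characteristics gives
\begin{equation}\label{char}
p_1(x,t)=\lambda_1e^{-\lambda_2x}S_1(t,t-x)p_0(t-x),\qquad p_2(x,t)=\lambda_2S_2(t,t-x)w_2(t-x).
\end{equation}
Integrating in $x$, we obtain
\begin{equation}\label{cascade}
\begin{aligned}
w_2(t)+\lambda_2\int_0^tS_2(t,s)w_2(s)\,ds&=f_2(t),\\
w_1(t)+\lambda_1\int_0^tS_1(t,s)w_1(s)\,ds&=f_1(t)+e^{\lambda_2t}w_2(t),
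\end{aligned}
\end{equation}
where $f_i(t)=-\int_0^L\phi_i(x)S_i(t,-x)/S_i(0,-x)\,dx$. Note that $|f_i|\leq\|\vec\phi\|_X$ and that $f_i(t)=0$ for $t\geq L$. These Volterra equations have bounded kernels and are uniquely solvable. We write $\mathcal R_i$ for their resolvent kernels, so that $w+\lambda_i\int_0^tS_iw=f$ is solved by $w=f-\int_0^t\mathcal R_if$.

\begin{prop}\label{prop_red}
\begin{enumerate}
\item[(1)] Suppose that $|\mathcal R_i(t,s)|\leq Ce^{-a_i(t-s)}$, $i=1,2$. Then every solution of mass zero satisfies
\[
\|\vec p(t)\|_X\leq M(1+t)^\iota e^{-\min\{a_2,\lambda_2+a_1\}t}\|\vec\phi\|_X ,
\]
where $\iota=1$ if $a_2=\lambda_2+a_1$ and $\iota=0$ otherwise. The constant $M$ depends only on $C,a_i,\lambda_i,L$.
\item[(2)] Suppose that, for one index $i$, the equation
\begin{equation}\label{homog}
w(t)+\lambda_i\int_{t-L}^tS_i(t,s)w(s)\,ds=0,\qquad t\in\R,
\end{equation}
has a solution $e^{rt}\chi(t)$ with $\chi$ periodic and nonzero. Then $\omega(\vec\mu)\leq-\operatorname{Re}r$ if $i=2$, and $\omega(\vec\mu)\leq\lambda_2-\operatorname{Re}r$ if $i=1$.
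\end{enumerate}
\end{prop}

\begin{proof}
(1) Let $\|\vec\phi\|_X=1$. The first equation in \eqref{cascade} gives $|w_2(t)|\leq C'e^{-a_2t}$. The second then gives
\[
|p_0(t)|\leq C''\Big(e^{-(\lambda_2+a_1)t}+e^{-a_2t}+\int_0^te^{-(\lambda_2+a_1)(t-s)}e^{-a_2s}\,ds\Big).
\]
The claim follows because, by \eqref{char},
\[
\|\vec p(t)\|_X\leq|p_0(t)|+\int_{(t-L)^+}^t(\lambda_1|p_0|+\lambda_2|w_2|)\,ds+\one_{\{t<L\}} .
\]

(2) Take $\phi_i(x)=\lambda_iS_i(0,-x)w(-x)$ and $\phi_0=-\int\phi_i$, and let the other density vanish. Then \eqref{cascade} gives $w_i=w$, with $w_2=0$ when $i=1$. The real and imaginary parts of this solution have mass zero, and they cannot both decay faster than stated.
\end{proof}

We now drop the index $i$ and let $\mu$ be independent of time, so that $S(t,s)=S(t-s)$. Put $\widehat S(r)=\int_0^Le^{-rx}S(x)\,dx$. In this notation the characteristic function of \cite{AH} factors as $r(1+\lambda_1\widehat S_1(r+\lambda_2))(1+\lambda_2\widehat S_2(r))$, in agreement with \eqref{cascade}.

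Let $W_1$ be the branch of the Lambert function whose imaginary part lies in $(\pi,2\pi)$ on the positive axis \cite{Lam}, and define
\begin{equation}\label{sigma}
r_*=\frac1LW_1(\lambda Le^{\lambda L})-\lambda=:-\sigma(\lambda)+ib_* .
\end{equation}
Then $r_*+\lambda=\lambda e^{-r_*L}$ and $\pi<b_*L<2\pi$. Taking moduli shows that $\sigma(\lambda)>0$. The number $r_*$ is a characteristic root for the repair that always lasts exactly $L$.

\begin{prop}\label{prop_roots}
For every time-independent rate, $1+\lambda\widehat S(r)\neq0$ when $\operatorname{Re}r>-\sigma(\lambda)$.
\end{prop}

\begin{proof}
Suppose that $r=-a+ib$ is a zero with $a<\sigma$. There are no real zeros, so we may assume $b>0$.

Let first $b\geq b_*$. Integration by parts gives $r+\lambda=\lambda\int_0^Le^{-rx}(-S'(x))\,dx$, where $-S'$ is a probability density. Taking moduli yields $a>0$ and
\[
H(a):=\lambda^2e^{2aL}-(\lambda-a)^2\geq b_*^2 .
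\]
Wherever $H\geq b_*^2$ we have $H'\geq2L(b_*^2+(\lambda-a)^2)-2|\lambda-a|>0$, since $2Lb_*>1$. Hence $H(\sigma)>b_*^2$. But $H(\sigma)=b_*^2$ by the equation for $r_*$.

Let now $b<b_*$, and put $I(b)=\int_0^Le^{\sigma x}\sin(bx)\,dx$. We show that $I(b)>0$; this is in the spirit of P\'olya's results on sine transforms of monotone functions \cite{Po}. It is clear when $bL\leq\pi$. For $\theta=bL\in(\pi,2\pi)$ and $k=e^{-\sigma L}$ we have
\[
(\sigma^2+b^2)I(b)=\frac{e^{\sigma L}|\sin\theta|}{L}\Big[\theta\,\frac{\cos\theta-k}{\sin\theta}-\sigma L\Big].
\]
The derivative of the bracket is $\frac{\cos\theta-k}{\sin\theta}-\theta\frac{1-k\cos\theta}{\sin^2\theta}$, which is negative because $|\cos\theta-k|\leq1-k\cos\theta$. Moreover $I(b_*)=0$, since $\int_0^Le^{-r_*x}dx=-1/\lambda$ is real. Thus $I(b)>0$.

The function $g(x)=S(x)e^{(a-\sigma)x}$ is positive and nonincreasing on $[0,L)$. Therefore
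\[
-\operatorname{Im}\widehat S(r)=\int_0^Lg(x)e^{\sigma x}\sin(bx)\,dx
\]
is positive if $bL\leq\pi$, and it is at least $g(\pi/b)I(b)>0$ otherwise. This is again a contradiction.
\end{proof}

\begin{thm}\label{thm_stat}
The infimum of $\omega(\vec\mu)$ over all admissible time-independent repair rates equals
\[
\min\{\sigma(\lambda_2),\ \lambda_2+\sigma(\lambda_1)\}.
\]
Moreover, $L\sigma(\lambda)\sim2\pi^2/(\lambda L)^2$ as $\lambda L\to\infty$.
\end{thm}

\begin{proof}
The Paley--Wiener theorem \cite[Thm.~2.4.1]{GLS} states that a convolution kernel $k\in L^1(0,\infty)$ with $1+\widehat k\neq0$ on $\operatorname{Re}r\geq0$ has an integrable resolvent. If $k$ is bounded, the resolvent equation shows that the resolvent is bounded too. By Proposition \ref{prop_roots} this applies to $k(x)=\lambda_ie^{a_ix}S_i(x)$ for any $a_i<\sigma(\lambda_i)$. Proposition \ref{prop_red}(1) now gives the lower bound.

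For the upper bound take $\mu_i(x)=1/(K(L-x))$. Then $S_i(x)=(1-x/L)^{1/K}\to1$ as $K\to\infty$. By Hurwitz's theorem, $1+\lambda_i\widehat S_i$ has a zero $r_K$ converging to the root $r_*$ for $\lambda_i$. Since $e^{r_Kt}$ solves \eqref{homog}, Proposition \ref{prop_red}(2) applies.

Finally, let $\Lambda=\lambda L\to\infty$ and $s=\sigma L$. Then $\operatorname{Re}W_1\to\infty$ and $b_*L\to2\pi$, so eventually $0<s<\Lambda$. The identity $e^{2s}=(1-s/\Lambda)^2+(b_*L/\Lambda)^2$ gives first $s=O(\Lambda^{-2})$ and then $s\sim2\pi^2/\Lambda^2$.
\end{proof}

\section{Slowest Loss of Memory via Time-Dependent Repair Actions}\label{sec_time}

We now allow the repair rates to depend on the running time.

\medskip
\textbf{Problem Statement.} Given $\lambda_1,\lambda_2$ and $L$, find the largest exponent at which any two solutions of mass one approach each other, whatever repair actions $\vec\mu(x,t)$ are prescribed, and find repair actions that approach this exponent.

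\subsection{Design of the slow repair actions}

We begin with one equation of the cascade, with rate $\lambda$. The idea is to keep two populations of units apart by returning them to service in alternating batches. A longer interval between batches leaves fewer units of one batch in operation when the next arrives. However, if the interval exceeds $L/2$, the deadline may force some repairs to end early. The following definition describes this trade-off.

For $0<d<L$ and $q>1$, let $U$ solve
\begin{equation}\label{U}
U'(t)=\lambda\big(q(1-U(t-d))-U(t)\big)\quad(t>0),\qquad U(t)=0\quad(t\leq0).
\end{equation}
It is given by the locally finite sum
\[
U(t)=\sum_{n\geq1}(-1)^{n-1}q^nG_n\big(t-(n-1)d\big),\qquad G_n(t)=\int_0^{t^+}\frac{\lambda^ns^{n-1}e^{-\lambda s}}{(n-1)!}\,ds .
\]
We call $(d,q)$ \emph{feasible} if there is $\tau\leq L-d$ such that $U$ is nondecreasing on $[0,\tau]$ and $U(\tau)=1$. We define
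\begin{equation}\label{gamma}
\gamma(\lambda)=\inf\Big\{\frac{\ln q}{L-d}:\ (d,q)\text{ feasible}\Big\}.
\end{equation}
Throughout this section,
\[
\epsilon=e^{-\lambda L/2},\qquad C_\lambda=\frac{1+\epsilon}{1-\epsilon}.
\]
The next statement is elementary, and its proof is in the Appendix.

\begin{prop}\label{prop_gamma}
For all $\lambda,L>0$ we have $0<\gamma(\lambda)\leq-\frac2L\ln(1-\epsilon)$. If $\lambda L\geq4$, then also $\gamma(\lambda)\geq\frac2L\ln(1+\epsilon)$.
\end{prop}

A feasible pair determines a schedule of period $h=L-d$. A failure at a time $s$ in the last $\tau$ time units of a period $[(k-1)h,kh)$ is repaired at time $\beta(s)=\min\{(k+1)h,s+L\}$. Any other failure is repaired at once, that is, $\beta(s)=s$. We approximate this schedule by the $h$-periodic rates
\begin{equation}\label{muK}
\mu^K(x,t)=\max\Big\{\frac1{K(L-x)},\ K\one_{\{x\notin J_t\}}\Big\},\qquad
J_t=\begin{cases}[t,t+h],&0\leq t<h-\tau,\\ [0,t+h],&h-\tau\leq t<h.\end{cases}
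\end{equation}
These rates are admissible and bathtub-shaped. As $K\to\infty$, their survival functions $S^K(t,s)$ converge almost everywhere to $S^\infty(t,s)=\one_{\{s\leq t<\beta(s)\}}$.

Our main results state that these repair actions are extremal. Put
\[
\Gamma=\min\{\gamma(\lambda_2),\ \lambda_2+\gamma(\lambda_1)\}.
\]

\begin{thm}\label{thm_main1}
Let $\lambda_1,\lambda_2,L>0$. There is $M=M(\lambda_1,\lambda_2,L)$ such that, for all admissible bathtub-shaped rates $\mu_1(x,t),\mu_2(x,t)$ and any two solutions of equal mass,
\begin{equation}\label{main}
\|\vec p(t)-\vec p^{\,*}(t)\|_X\leq M(1+t)^\iota e^{-\Gamma t}\|\vec p(0)-\vec p^{\,*}(0)\|_X,\qquad t\geq0 .
\end{equation}
Here $\iota=1$ if $\gamma(\lambda_2)=\lambda_2+\gamma(\lambda_1)$, and $\iota=0$ otherwise. The infimum of $\omega(\vec\mu)$ over this class equals $\Gamma$, and it is approached by rates of the form \eqref{muK}.
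\end{thm}

When the deadline is long compared with the mean time to failure, the shape condition can be removed.

\begin{thm}\label{thm_main2}
Let $\lambda_2L\geq11$ and $\lambda_1>0$. Then \eqref{main} holds with $\iota=0$ for all admissible rates. The infimum of $\omega(\vec\mu)$ over all admissible rates equals $\Gamma=\gamma(\lambda_2)$, and
\[
\frac2L\ln\big(1+e^{-\lambda_2L/2}\big)\leq\Gamma\leq-\frac2L\ln\big(1-e^{-\lambda_2L/2}\big).
\]
\end{thm}

\subsection{Proofs of Theorems \ref{thm_main1}--\ref{thm_main2}}

We first verify that the rates \eqref{muK} produce slow decay. It is convenient to use $\eta=1-(1+1/q)U$, for which \eqref{U} reads
\begin{equation}\label{eta}
\eta'(t)=-\lambda\eta(t)-\lambda q\,\eta(t-d)\quad(t>0),\qquad\eta(t)=1\quad(t\leq0).
\end{equation}
A pair is feasible exactly when $\eta$ decreases monotonically to $-1/q$ by time $L-d$.

\begin{prop}\label{prop_sharp}
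Let $(d,q)$ be feasible. For large $K$, equation \eqref{homog} with kernel $\lambda S^K$ has a solution $e^{r_Kt}\chi_K(t)$ with $\chi_K$ periodic and nonzero, and $r_K\to r_0:=-(\ln q)/h$.
\end{prop}

\begin{proof}
Define the continuous function
\begin{equation}\label{extremal}
y(t)=(-1/q)^k\,\eta(\min\{t-kh,\tau\}),\qquad kh\leq t\leq(k+1)h,\quad k\in\mathbb Z,
\end{equation}
and let $v(s)=y(-s)$. For $s=-t\in(-\tau,0)$ we have $v(\beta(s))=y(\max\{-h,t-L\})=-q\eta(t-d)$. On $(-h,-\tau)$ the function $v$ is constant and $\beta(s)=s$. By \eqref{eta} and periodicity, for almost every $s$,
\begin{equation}\label{adj_ext}
v'(s)=\lambda\big(v(s)-v(\beta(s))\big)=-\lambda\int_s^{s+L}S^\infty(t,s)v'(t)\,dt .
\end{equation}

For $K\leq\infty$ consider the operators
\[
(\mathcal K_K(r)\chi)(t)=\lambda\int_{t-L}^tS^K(t,s)e^{-r(t-s)}\chi(s)\,ds
\]
on $L^2(\R/2h\mathbb Z)$. They are Hilbert--Schmidt and entire in $r$. By dominated convergence, $\mathcal K_K\to\mathcal K_\infty$ in Hilbert--Schmidt norm, locally uniformly in $r$. The regularized determinant $\det_2(I+\mathcal K)$ is analytic and continuous in this norm, and it vanishes exactly when $-1$ is an eigenvalue of $\mathcal K$ \cite[Ch.~9]{Si}.

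By \eqref{adj_ext}, the $2h$-periodic function $e^{r_0s}v'(s)$ is a null vector of the transpose of $I+\mathcal K_\infty(r_0)$. Hence $\det_2(I+\mathcal K_\infty(r))$ vanishes at $r_0$. It tends to $1$ as $r\to+\infty$, so Hurwitz's theorem provides $r_K$ and $\chi_K$.
\end{proof}

We turn to the decay estimates, which by Proposition \ref{prop_red}(1) reduce to bounds on a resolvent kernel $\mathcal R$. Consider a two-state unit with failure rate $\lambda$ and repair rate $\mu$, and fix $T$. Let $v(s)$ be the probability that the unit works at time $T$, given that it works at time $s\leq T$. Set $v(s)=0$ for $s>T$. Let $F_s(dt)=-\partial_tS(t,s)\,dt$ be the law of the completion time of a repair begun at $s$. Conditioning on the first failure gives
\begin{equation}\label{v}
v(s)=e^{-\lambda(T-s)}+\int_s^T\lambda e^{-\lambda(s'-s)}\int v\,dF_{s'}\,ds',\qquad s\leq T.
\end{equation}
Thus $v'(s)=\lambda(v(s)-\int v\,dF_s)$. After an integration by parts this becomes the resolvent equation
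\[
v'(s)+\lambda\int_s^Tv'(t)S(t,s)\,dt=\lambda S(T,s),
\]
so that $\mathcal R(T,s)=v'(s)$.

We reverse time and put $y(t)=v(T-t)\in[0,1]$. Let $\overline y(t)$ and $\underline y(t)$ be the supremum and the infimum of $y$ on $[t-L,t]$, and let $D=\overline y-\underline y$. Then $y=0$ for $t<0$, $y(0)=1$, and
\begin{equation}\label{incl}
y'(t)=\lambda(u(t)-y(t)),\qquad\underline y(t)\leq u(t)\leq\overline y(t),\qquad\text{for a.e. }t>0 .
\end{equation}
By Gronwall's inequality, $\overline y$ is nonincreasing and $\underline y$ is nondecreasing. Since
\begin{equation}\label{RD}
|\mathcal R(T,T-t)|\leq\lambda D(t)\leq\lambda,
\end{equation}
it suffices to estimate $D$.

We will cut $y$ into monotone pieces, for which we use the following terms. A \emph{stroke} on $[t',t'']$ is an absolutely continuous nondecreasing function $Y$ on $\R$ that vanishes on $(-\infty,t']$ and equals a constant $A$ on $[t'',\infty)$. We call $A$ its \emph{height} and $R=A-Y$ its \emph{remainder}. The stroke is \emph{driven by} a bounded nonincreasing function $P\geq0$ if
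\[
Y'\leq\lambda(P-Y)^+\quad\text{a.e.}
\]
If in addition $A>0$ and $\tau$ is the first time at which $Y=A$, then
\begin{equation}\label{fact}
A<\sup P\qquad\text{and}\qquad P\geq A\ \text{ on }(-\infty,\tau).
\end{equation}
The first inequality holds because $A\leq(1-e^{-\lambda(t''-t')})\sup P$. For the second, note that after any time $t$ the stroke stays below $\max\{Y(t),P(t)\}$.

Strokes $Y_k$ on consecutive intervals $[t_k,t_{k+1}]$, with heights $A_k$ and remainders $R_k$, are \emph{linked} if each $Y_k$ that has a predecessor is driven by $R_{k-1}(\cdot-L)$. The next proposition is the central step. It shows that strokes of unequal lengths and shapes cannot decay more slowly than the self-similar ones in \eqref{extremal}.

We use the Pr\'ekopa--Leindler inequality \cite{Gar} in the following form. If nonnegative measurable functions on $\R$ satisfy $\psi(\frac1n\sum s_k)\geq\prod_{k=1}^n\psi_k(s_k)^{1/n}$ for all $s_1,\dots,s_n$, then $\int\psi\geq\prod_{k=1}^n(\int\psi_k)^{1/n}$.

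\begin{prop}\label{prop_per}
Let $(Y_k)_{k\in\mathbb Z}$ be linked strokes of positive heights such that $t_{k+n}=t_k+\Pi$ and $Y_{k+n}(t)=\rho\,Y_k(t-\Pi)$ for all $k$. Then $\rho\leq e^{-\gamma(\lambda)\Pi}$.
\end{prop}

\begin{proof}
\emph{Step 1: two integral inequalities.} By \eqref{fact} the heights decrease strictly, so $\rho<1$. Put $a_k=A_k-A_{k+1}+A_{k+2}-\cdots$. Then $a_k>0$, $a_k+a_{k+1}=A_k$ and $a_{k+n}=\rho a_k$. The function $\eta_k=a_k-Y_k$ decreases from $a_k$ to $-a_{k+1}$. Let $\tau_k$ be the first time at which it equals $-a_{k+1}$, and choose zeros $z_k$ of $\eta_k$ with $z_{k+n}=z_k+\Pi$. Since $R_{k-1}=\eta_{k-1}+a_k$, we obtain from \eqref{fact}
\begin{equation}\label{etak}
-\eta_k'(t)\leq\lambda\eta_k(t)+\lambda\eta_{k-1}(t-L)\quad(t<\tau_k),\qquad\eta_{k-1}(\tau_k-L)\geq a_{k+1}>0 .
\end{equation}
Define
\[
b_k=z_k-t_k,\qquad c_k=\tau_k-z_k,\qquad d_k=L-(z_k-z_{k-1}),\qquad g_k(r)=\frac{\eta_k(z_k-r)^+}{a_k}.
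\]
All of these are $n$-periodic in $k$. Each $g_k$ is nondecreasing, vanishes for $r\leq0$ and equals $1$ for $r\geq b_k$. The second part of \eqref{etak} gives $\tau_k-L<z_{k-1}$, that is, $c_k<d_k$. We multiply the first part by $e^{\lambda t}$ and integrate, once over $[z_k-r,z_k]$ and once over $[z_k,\tau_k]$. This yields
\begin{align}
g_k(r)&\leq\frac{a_{k-1}}{a_k}\int_0^r\lambda e^{\lambda(r-s)}g_{k-1}(d_k+s)\,ds,\qquad r\geq0,\label{I1}\\
\frac{a_{k+1}}{a_{k-1}}&\leq\int_0^{c_k}\lambda e^{-\lambda(c_k-s)}g_{k-1}(d_k-s)\,ds.\label{I2}
\end{align}

\emph{Step 2: averaging.} Let $b,c,d$ be the means of $b_k,c_k,d_k$ over a period, and let $q=\rho^{-1/n}>1$. Then
\[
0<c<d<L,\qquad b+c\leq\Pi/n=L-d .
\]
Define
\[
g(r)=\sup\Big\{\prod_{k=1}^ng_k(r_k)^{1/n}:\ \frac1n\sum_{k=1}^nr_k=r\Big\}.
\]
This function is nondecreasing, $0\leq g\leq1$ and $g(b)=1$. Given $r_1,\dots,r_n>0$ with mean $r$, the functions
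\[
\psi_k(s)=\lambda e^{\lambda(r_k-s)}g_{k-1}(d_k+s)\one_{[0,r_k]}(s),\qquad\psi(s)=\lambda e^{\lambda(r-s)}g(d+s)\one_{[0,r]}(s)
\]
satisfy the hypothesis of the Pr\'ekopa--Leindler inequality, because $g_0=g_n$. We take the geometric mean of \eqref{I1} at the points $r_k$, and then the supremum over these points. Choices with some $r_k\leq0$ contribute zero. We treat \eqref{I2} in the same way. Since $\prod a_{k-1}/a_k=\rho^{-1}$ and $\prod a_{k+1}/a_{k-1}=\rho^2$, we get
\begin{equation}\label{avg}
g(r)\leq q\int_0^r\lambda e^{\lambda(r-s)}g(d+s)\,ds\quad(r\geq0),\qquad q^{-2}\leq\int_0^c\lambda e^{-\lambda(c-s)}g(d-s)\,ds .
\end{equation}

\emph{Step 3: the pair $(d,q)$ is feasible.} We compare $g$ with an exact solution aligned at its zero, a device that goes back to Myshkis \cite{My}. For functions on $[0,\infty)$ let
\[
(\mathcal Gf)(r)=\min\Big\{1,\ q\int_0^r\lambda e^{\lambda(r-s)}f(d+s)\,ds\Big\}.
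\]
This map preserves order, and $g\leq\mathcal Gg$. Hence the iterates $\mathcal G^j1$ decrease to a fixed point $\bar g\geq g$. The fixed point is continuous and nondecreasing, and $\bar g(0)=0$. It first reaches $1$ at some $\zeta\in(0,b]$, and $\bar g'(r)=\lambda\bar g(r)+\lambda q\bar g(r+d)$ on $(0,\zeta)$. Therefore the solution of \eqref{eta} satisfies $\eta(t)=\bar g(\zeta-t)$ for $t\leq\zeta$. In particular it decreases monotonically to $\eta(\zeta)=0$. As $c<d$, the second inequality in \eqref{avg} gives
\[
\eta(\zeta+c)=-q\int_0^c\lambda e^{-\lambda(c-s)}\bar g(d-s)\,ds\leq-1/q .
\]
On $[\zeta,\zeta+d]$ we have $(e^{\lambda t}\eta')'=-\lambda qe^{\lambda t}\eta'(t-d)\geq0$. So $\eta'$ can change sign there only from negative to positive, and $\eta$ is nonincreasing until it first reaches $-1/q$. This happens by time $\zeta+c\leq L-d$. Thus $(d,q)$ is feasible, and $\gamma(\lambda)\leq(\ln q)/(L-d)=-(\ln\rho)/\Pi$.
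\end{proof}

We next pass from periodic sequences to finite ones. For Theorem \ref{thm_main2} it is essential that the constant tends to $1$ as $\lambda L\to\infty$.

\begin{prop}\label{prop_chain}
Let $Y_1,\dots,Y_n$ be linked strokes, and let $Y_1$ be driven by $A_0\one_{(-\infty,t_1+L)}$. Then
\[
A_n\leq C_\lambda A_0\,e^{-\gamma(\lambda)(t_n-t_1)} .
\]
\end{prop}

\begin{proof}
\emph{Step 1: a short first stroke.} Suppose that $A_0=1$ and that $Y_1$ varies only in an interval $[s,s+L/2]$ with $s\leq t_1+L/2$. We claim that
\begin{equation}\label{short}
(1-\epsilon)A_n\leq e^{-\gamma(t_n-t_1)} .
\end{equation}
We may assume $n\geq2$ and $A_n>0$, and we regard $Y_1$ as a stroke on $[s,t_2]$. If $Y_n$ has not reached its height by time $t_n+L/2$, we replace it by the stroke equal to $A_n(1-e^{-\lambda(t-t_n)})$ on $[t_n,t_n+L/2]$. By \eqref{fact} the sequence remains linked. In either case the last stroke is now a stroke on $[t_n,t_n+L/2]$, of height $\rho\geq(1-\epsilon)A_n$.

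Put $\Pi=t_n+L/2-s\geq t_n-t_1$, and extend the sequence in both directions by $Y_{k+n}(t)=\rho Y_k(t-\Pi)$. The stroke $Y_{n+1}$ is driven by the constant $\rho$. It varies only in $[t_n+L/2,t_n+L]$, where $R_n(t-L)=\rho$. Hence the extended sequence is linked, and Proposition \ref{prop_per} gives \eqref{short}.

\emph{Step 2: splitting a stroke.} Let $Y$ be a stroke on $[t',t'']$ driven by a mixture $P=\int P^\xi\,\nu(d\xi)$, where $\nu$ is finite and the $P^\xi$ are nonincreasing with values in $[0,1]$. We claim that there are strokes $Y^\xi$ on $[t',t'']$, driven by $P^\xi$, with $R\leq\int R^\xi\,\nu(d\xi)$.

Write $Y'=\lambda\vartheta(P-Y)$, where $0\leq\vartheta\leq1$ and $\vartheta=0$ wherever $Y'=0$. Let $Z^\xi$ solve $Z'=\lambda\vartheta(P^\xi-Z)$ with $Z(t')=0$. Then $Y=\int Z^\xi\,\nu(d\xi)$. With $E(t)=\exp(\lambda\int_{t'}^t\vartheta)$ we have $d[E(P^\xi-Z^\xi)]=E\,dP^\xi\leq0$. So $P^\xi-Z^\xi$ changes sign at most once, from positive to negative. The function $Y^\xi(t)=\int_{t'}^t((Z^\xi)')^+$ therefore equals $Z^\xi$ up to that moment and is constant afterwards. It is a stroke driven by $P^\xi$, and $Y'\leq\int(Y^\xi)'\,\nu(d\xi)$. Integrating over $[t,\infty)$ proves the claim.

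\emph{Step 3: splitting the first stroke into short ones.} Let $\hat t=\min\{t_2,t_1+L\}$, and put $\varphi=Y_1+Y_1'/\lambda$ on $[t_1,\hat t]$. Then $0\leq\varphi\leq A_0$, and on this interval
\[
Y_1(t)=\int_0^{A_0}\int_{t_1}^t\lambda e^{-\lambda(t-s)}\one_{\{\varphi(s)>\xi\}}\,ds\,d\xi .
\]
Replace each set $\{\varphi>\xi\}$ by the interval $[s(\xi),\hat t]$ of the same $e^{\lambda s}ds$-measure. This does not increase the right side, and it leaves the value at $\hat t$ unchanged. Hence $R_1$ is at most the integral over $\xi\in(0,A_0)$ of the remainders of $B_{s(\xi)}$, where
\[
B_s(t)=1-e^{-\lambda(\min\{t,\hat t\}-s)^+}.
\]
Furthermore, $B_s(t)=B_s(\min\{t,s+L/2\})+\epsilon B_{s+L/2}(t)$. Both strokes on the right are driven by $1$, and each varies only in a subinterval of $[t_1,\hat t]$ of length at most $L/2$.

Thus $R_1\leq\int R_1^\xi\,\nu(d\xi)$, where $\nu$ has mass $(1+\epsilon)A_0$ and every $Y_1^\xi$ is as in Step 1. Applying Step 2 successively to $Y_2,\dots,Y_n$, we obtain linked sequences $(Y_k^\xi)_k$ with $A_n\leq\int A_n^\xi\,\nu(d\xi)$. Now \eqref{short} completes the proof.
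\end{proof}

It remains to find linked strokes in a solution of \eqref{incl}. This is not automatic, because a window of length $L$ may contain several oscillations. For bathtub-shaped rates we count sign changes, in the spirit of the discrete Lyapunov function of Mallet-Paret and Sell \cite{MS}.

\begin{prop}\label{prop_bath}
If $\mu$ is bathtub-shaped, then $D(t)\leq C_\lambda e^{-\gamma(\lambda)(t-2L)}$ for all $t\geq0$.
\end{prop}

\begin{proof}
\emph{Step 1: reduction to batch schedules.} A \emph{batch schedule} consists of a locally finite set of epochs and an interval $J$ for each epoch. Repairs end only at epochs, and a repair in progress ends at an epoch exactly when its elapsed time is not in $J$. We require that no repair last longer than $L$.

We represent $\mu$ by Poisson thinning \cite{LS}. Let $K>1/L$, and let $\{(s_j,\xi_j)\}$ be a Poisson process of unit intensity on $\R\times(0,K)$, independent of the failures. Take as epochs the times $s_j$, with $J=\{x:\mu(x,s_j)\leq\xi_j\}$, together with the multiples of $1/K$, with $J=[0,L-1/K)$. Since $\mu$ is bathtub-shaped, this is almost surely a batch schedule.

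Successive repairs use disjoint parts of the Poisson process. Averaging over it therefore gives the unit with repair rate $\min\{\mu,K\}$ and a forced completion at an elapsed time in $[L-1/K,L)$. For each $s$, its completion law tends to $F_s$ in total variation as $K\to\infty$. By \eqref{v} and Gronwall's inequality, its function $v$ converges pointwise to that of $\mu$. Bounds on the differences $|y(t')-y(t'')|$ are preserved by averages and limits. So it suffices to treat a batch schedule.

\emph{Step 2: an invariant.} For a batch schedule we measure epochs in reversed time and put $I_\theta=\theta+J$ for an epoch $\theta$. Then $u(s)=y(\alpha(s))$ in \eqref{incl}, where $\alpha(s)\in[s-L,s)$ is the largest epoch $\theta<s$ with $s\notin I_\theta$. In particular, $u$ is a step function.

For $s>t\geq0$ let $u_t(s)=y(\theta)$, where $\theta$ is the largest epoch in $[0,t]$ with $s\notin I_\theta$. Let $u_t(s)=0$ if there is no such epoch. Then
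\begin{equation}\label{plan}
u_t(s)=u(s)\qquad\text{whenever }\alpha(s)\leq t<s .
\end{equation}
Call a level $c$ \emph{generic} if it differs from $0$, from $1$, and from the values of $y$ at the epochs and at the end points of the $I_\theta$. For generic $c$ and $y(t)\neq c$, we claim that
\[
E_t=\{s>t:\ (u_t(s)-c)(y(t)-c)<0\}
\]
is an interval, possibly empty.

This is true before the first nonnegative epoch is taken into account, since then $u_t\equiv0$. As $t$ increases, $E_t$ is truncated on the left, and otherwise it changes only at a locally finite set of times. At an epoch $\theta$ it is intersected with $I_\theta$. When $y$ reaches $c$, the function $u$ is locally constant and lies on the other side of $c$, so $y$ crosses $c$. Just before the crossing $E_t$ is thus an initial segment of $(t,\infty)$, and at the crossing it is replaced by its complement. Each of these operations produces an interval.

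\emph{Step 3: the turning points of $y$.} Let $0=t_1<t_2<\cdots$ divide $y$ into its successive monotone runs, the first being nonincreasing. We choose $t_{k+1}$ as the first time at which the $k$th run attains its final value. By \eqref{incl}, $t_{k+1}\leq t_k+L$. If the sequence is finite, then $y$ is constant after its last term.

We claim that $u\geq y(t_k)$ almost everywhere after a minimum $t_k$. By symmetry, $u\leq y(t_k)$ after a maximum; for $t_1$ this is trivial.

Suppose that the claim fails. Then $y$ is not constant after $t_k$, so there is $s_1\in(t_k,t_{k+1})$ with $u(s_1)>y(s_1)\geq y(t_k)$. By monotonicity, $\alpha(s_1)<t_k$. Let $s_0\geq t_{k+1}$ be the left end of the first interval after $t_k$ on which $u<y(t_k)$. Then $y\geq y(t_k)$ on $[t_k,s_0]$. For $s_2$ slightly larger than $s_0$ we have $\alpha(s_2)\leq s_0$ and $u(s_2)<y(t_k)$, and hence $\alpha(s_2)<t_k$.

Now take $t$ slightly smaller than $t_k$. On $(t,t_k)$ there is no epoch, and $u$ equals a constant smaller than $y(t_k)$. Choose a generic $c$ slightly below $y(t_k)$. By \eqref{plan}, $E_t$ contains $(t,t_k)$ and $s_2$ but not $s_1$. This contradicts Step 2.

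\emph{Step 4: conclusion.} Let $Y_k=|y-y(t_k)|$ on $[t_k,t_{k+1}]$. The stroke $Y_1$ is driven by $\one_{(-\infty,L)}$. Let $k\geq2$ and suppose, for definiteness, that the $k$th run is nonincreasing. Where $Y_k'(t)>0$ we have $u(t)<y(t)$, so $t-L\leq\alpha(t)<t_k$. The monotonicity of the previous run and Step 3 give $u(t)\geq y(\max\{t-L,t_{k-1}\})$. Therefore
\[
Y_k'(t)=\lambda(y(t)-u(t))\leq\lambda\big(R_{k-1}(t-L)-Y_k(t)\big),
\]
and the strokes are linked.

By Step 3, all values of $y$ after $t_k$ lie between $y(t_k)$ and $y(t_{k+1})$. If $t_k\leq t-L<t_{k+1}$, Proposition \ref{prop_chain} gives
\[
D(t)\leq A_k\leq C_\lambda e^{-\gamma t_k}\leq C_\lambda e^{-\gamma(t-2L)} .
\]
For all other $t$, either $t<L$ or $D(t)=0$, and the estimate is trivial.
\end{proof}

For rates of arbitrary shape, extra oscillations can occur. We show that, for large $\lambda L$, each of them causes so much contraction that it cannot be part of a worst case.

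\begin{prop}\label{prop_gen}
If $\lambda L\geq11$, then $D(t)\leq C_\lambda e^{-\gamma(\lambda)(t-4L)}$ for every admissible $\mu$ and all $t\geq0$.
\end{prop}

\begin{proof}
Let $t^*$ maximize $\Psi(t)=e^{\gamma t}D(t)$ over an arbitrary compact interval $[L,\bar t]$. It suffices to show that $\Psi(t^*)\leq C_\lambda e^{4\gamma L}$. Since $D\leq1$, we may assume that $t^*>4L$ and $D(t^*)>0$.

\emph{Step 1: a backward sequence.} Starting from $t_{n+2}=t^*$, choose $t_k\in[t_{k+1}-L,t_{k+1}]$ so that $y(t_k)$ equals alternately $\underline y(t_{k+1})$ and $\overline y(t_{k+1})$. Stop at the first term smaller than $L$, and label it $t_0$. Put $A_k=|y(t_{k+1})-y(t_k)|$ for $k\leq n$. The monotonicity of $\overline y$ and $\underline y$ gives
\[
D(t^*)\leq D(t_{k+2})\leq A_k\leq 1 .
\]
Since $y$ is Lipschitz on $[0,\infty)$, the steps are bounded below and the construction does stop. We have $t_1<2L$ and $t_n\geq t^*-2L>2L$.

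For $1\leq k\leq n$, let $\tau_k$ be the first time after $t_k$ at which $y=y(t_{k+1})$. Define a stroke of height $A_k$ on $[t_k,t_{k+1}]$ by
\[
Y_k(t)=\min_{t\leq s\leq\tau_k}|y(s)-y(t_k)|,\qquad t_k\leq t\leq\tau_k .
\]
Call $k\in\{1,\dots,n-1\}$ \emph{irregular} if $y$ takes the value $y(t_{k+2})$ in $[\tau_k,t_{k+1}]$, and \emph{regular} otherwise. In Steps 2 and 3 we assume $y(t_k)=\overline y(t_{k+1})$; the other case is symmetric.

\emph{Step 2: regular indices give links.} The function $Y_k$ is locally constant where $Y_k<y(t_k)-y$, and $Y_k'=-y'$ almost everywhere on the rest of $[t_k,\tau_k]$. Hence, at almost every $t$ with $Y_k'(t)>0$,
\begin{equation}\label{drv}
Y_k'(t)\leq\lambda\big(y(t_k)-\underline y(t)-Y_k(t)\big).
\end{equation}
Since $\underline y(t)\geq\underline y(t_k)=y(t_{k-1})$, the stroke $Y_k$ is always driven by $A_{k-1}\one_{(-\infty,t_k+L)}$.

Suppose that $k-1$ is regular, and let $t_k<t<\tau_k$. Then $y>y(t_{k+1})$ on $[\tau_{k-1},t]$, whereas $\underline y(t)\leq\underline y(t_{k+2})=y(t_{k+1})$. So $\underline y(t)=y(s)$ for some $s\in[t-L,\tau_{k-1})$. We obtain
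\[
\underline y(t)-y(t_{k-1})\geq Y_{k-1}(s)\geq Y_{k-1}(t-L),
\]
which also holds for $s<t_{k-1}$, where $Y_{k-1}(s)=0$. By \eqref{drv}, $Y_k$ is driven by $R_{k-1}(\cdot-L)$.

\emph{Step 3: irregular indices give a contraction.} Let $k$ be irregular. During $[t_k,t_{k+1}]$ the function $y$ crosses the interval $[y(t_{k+1}),y(t_{k+2})]$ twice downwards and once upwards. This interval lies in $[\underline y(t_k),\overline y(t_k)]$. Let $\kappa=A_{k+1}/D(t_k)$ be its relative length, and let $\delta_-,\delta_+$ be the relative lengths of the gaps below and above it, so that $\delta_-+\delta_+=1-\kappa$. By \eqref{incl}, a downward crossing takes at least $\lambda^{-1}\ln(1+\kappa/\delta_-)$, and an upward crossing at least $\lambda^{-1}\ln(1+\kappa/\delta_+)$. Therefore
\[
e^{\lambda L}\geq\frac{\kappa^3}{\delta_-^2\delta_+}\geq\frac{27}4\Big(\frac\kappa{1-\kappa}\Big)^3,\qquad\text{and so}\qquad\frac1\kappa\geq1+1.88\,\epsilon^{2/3}.
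\]
For $\lambda L\geq11$ we have $\epsilon<1/244$ and $\epsilon^{-1/3}>6.2$. By Proposition \ref{prop_gamma},
\begin{equation}\label{num}
C_\lambda e^{4\gamma L}\leq(1-\epsilon)^{-10}\leq\frac1{1-10\epsilon}\leq1+10.5\,\epsilon<\frac1\kappa .
\end{equation}

\emph{Step 4: conclusion.} Suppose that irregular indices exist, and let $k$ be the largest. If $k\leq n-2$, then $Y_{k+2},\dots,Y_n$ are linked, and Proposition \ref{prop_chain} gives
\[
D(t^*)\leq A_n\leq C_\lambda A_{k+1}e^{-\gamma(t_n-t_{k+2})}\leq C_\lambda\kappa D(t_k)e^{-\gamma(t^*-t_k-4L)} .
\]
If $k=n-1$, the same bound on $D(t^*)$ holds because $A_n=\kappa D(t_k)$ and $t^*-t_k\leq3L$. By \eqref{num} we get $\Psi(t^*)<\Psi(t_k)$, contrary to the choice of $t^*$. Hence $Y_1,\dots,Y_n$ are linked, and $D(t^*)\leq C_\lambda e^{-\gamma(t_n-t_1)}\leq C_\lambda e^{-\gamma(t^*-4L)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main1}]
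By \eqref{RD} and Proposition \ref{prop_bath}, Proposition \ref{prop_red}(1) applies with $a_i=\gamma(\lambda_i)$ and with a constant independent of $\vec\mu$. This gives \eqref{main}. Conversely, let $i$ be an index that realizes the minimum in $\Gamma$. Choose a feasible pair for $\lambda_i$ that nearly attains \eqref{gamma}, and take $\mu_1=\mu_2=\mu^K$ with $K$ large. By Propositions \ref{prop_sharp} and \ref{prop_red}(2), $\omega(\vec\mu)$ is then arbitrarily close to $\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main2}]
Proposition \ref{prop_gamma} gives the two-sided bound for $\gamma(\lambda_2)$. In particular $\gamma(\lambda_2)<\lambda_2$, so $\Gamma=\gamma(\lambda_2)$. By \eqref{RD} and Proposition \ref{prop_gen}, we may apply Proposition \ref{prop_red}(1) with $a_2=\gamma(\lambda_2)$ and $a_1=0$. This gives \eqref{main} with $\iota=0$. Optimality follows from Theorem \ref{thm_main1}.
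\end{proof}

\begin{remark}
The proof of Proposition \ref{prop_gen} uses only \eqref{incl} and $0\leq y\leq1$. It therefore applies to the equation
\[
y'(t)=-\lambda y(t)+\lambda y(t-\ell(t))
\]
with a continuous initial function and any measurable delay $0\leq\ell(t)\leq L$. For $\lambda L\geq11$, every solution satisfies $D(t)\leq C_\lambda e^{-\gamma(\lambda)(t-4L)}D(0)$. The solutions \eqref{extremal} show that this exponent is the best possible.
\end{remark}

\begin{remark}\label{rem_gap}
For $\lambda_2L<11$ we have not determined the infimum over rates of arbitrary shape. Theorems \ref{thm_stat} and \ref{thm_main1} bound it from above, and a standard coupling bounds it from below. Let two units fail according to the same Poisson process. After a gap of length $L$ in this process both units work, and they can be merged. The probability $Q(t)$ that an interval of length $t$ contains no such gap satisfies $Q(t)=\int_0^L\lambda e^{-\lambda s}Q(t-s)\,ds$ for $t\geq L$. Hence $D(t)\leq Q(t-L)\leq e^{-\gamma_0(t-2L)}$ for $t\geq L$, where $\gamma_0=\gamma_0(\lambda)>0$ is defined by
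\[
\lambda\int_0^Le^{(\gamma_0-\lambda)s}\,ds=1 .
\]
Thus $\omega(\vec\mu)\geq\min\{\gamma_0(\lambda_2),\lambda_2+\gamma_0(\lambda_1)\}$ for all admissible rates.

For large $\lambda L$ one has $\gamma_0\sim\lambda e^{-\lambda L}$, which is far below $\gamma$. As $\lambda L\to0$, both $s=L\gamma_0$ and $s=L\sigma$ tend to infinity and satisfy $s-\ln s=-\ln(\lambda L)+o(1)$. Hence $L(\sigma-\gamma_0)\to0$. So when $\lambda_1L$ and $\lambda_2L$ tend to zero, time dependence of any kind lowers the worst-case rate by only $o(1/L)$.
\end{remark}

\section{Conclusion}\label{sec_concl}

We have computed the rate of memory loss that a repair deadline guarantees in three cases: for time-independent repair rates, for time-dependent bathtub-shaped rates, and for all rates when $\lambda_2L\geq11$. In the first case the worst repair always runs to the deadline. In the other two it is periodic batch repair, whose relaxation time is of order $Le^{\lambda_2L/2}$ for large $\lambda_2L$, against $\lambda_2^2L^3$ without time dependence. The main step is that, once each oscillation of the adjoint solution is centered at its zero, the constraints between successive oscillations are preserved by Pr\'ekopa--Leindler averaging. Whether the shape condition can also be dropped for $\lambda_2L<11$ remains open.

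\section{Appendix}

\begin{proof}[Proof of Proposition \ref{prop_gamma}]
On $[0,d]$ we have $U(t)=q(1-e^{-\lambda t})$. Hence $d=L/2$ and $q=1/(1-\epsilon)$ form a feasible pair, which gives the upper bound.

Let $(d,q)$ be any feasible pair, and put $h=L-d\geq\tau$. Since $U'(\tau)\geq0$ and $U$ is monotone, we have $1\leq q(1-U(t-d))\leq q$ on $[0,\tau]$. By \eqref{U},
\[
1-e^{-\lambda t}\leq U(t)\quad(t\leq\tau),\qquad 1=U(\tau)\leq q(1-e^{-\lambda\tau}).
\]
The second inequality gives
\begin{equation}\label{A1}
\frac{\ln q}h\geq-\frac{\ln(1-e^{-\lambda h})}h .
\end{equation}
The right side decreases in $h$, so $\gamma\geq-L^{-1}\ln(1-e^{-\lambda L})>0$. The first inequality gives $1/q\leq1-U(\tau-d)\leq e^{-\lambda(\tau-d)}$, and therefore
\begin{equation}\label{A2}
q-1\geq qe^{-\lambda\tau}\geq e^{-\lambda d}.
\end{equation}

If $h\leq L/2$, then \eqref{A1} gives $(\ln q)/h\geq-\frac2L\ln(1-\epsilon)\geq\frac2L\ln(1+\epsilon)$. If $h\geq L/2$, then \eqref{A2} gives $(\ln q)/h\geq h^{-1}\ln(1+z)$ with $z=e^{-\lambda(L-h)}\leq1$. For $\lambda L\geq4$, the logarithmic derivative of this lower bound with respect to $h$ is
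\[
\frac{\lambda z}{(1+z)\ln(1+z)}-\frac1h\geq\frac\lambda2-\frac2L\geq0 .
\]
So the bound is smallest at $h=L/2$, where it equals $\frac2L\ln(1+\epsilon)$.
\end{proof}

\end{document}
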